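# The approximation ratio of sum of squares relaxations for nearest common divisors

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper bounds the loss of the sum of squares (SOS) relaxation in minimizing a ratio of squared norms of matrix polynomials in one complex variable. Let the polynomials have degree at most $m$ and $s$ columns, and put $n=ms$. First, we prove that the minimum exceeds the SOS bound by a factor $O(n\log n)$ at most, whatever the coefficients are. Second, we show that for matrix pencils ($m=1$) this is sharp up to logarithmic factors, and that it stays so at every fixed order of the big ball hierarchy. Third, we deduce that the relaxation always gives the distance to the nearest scalar polynomials with a common root within a factor $O(\sqrt{m\log m})$. We exhibit two quintics for which it is not exact. Sharpness of the ratio is not claimed for scalar polynomials.

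**Keywords** Rational function · Sum of squares (SOS) · Approximation ratio · Greatest common divisor · Distance to uncontrollability

## 1 Introduction

Consider the minimization problem

$$r^*=\inf_{z\in\mathbb C,\ v\in\mathbb C^s}\ \frac{|P(z)v|^2}{|Q(z)v|^2}\qquad s.t.\quad Q(z)v\ne0, \tag{1.1}$$

where $P$ and $Q\not\equiv0$ are complex matrix polynomials with $s$ columns and degree at most $m\ge1$. Put $f=P^*P$, $g=Q^*Q$ and $n=ms$. A number $\gamma$ is a lower bound for $r^*$ exactly when $f(z)-\gamma g(z)\succeq0$ for all $z$. Call a matrix polynomial in $z,\bar z$ a sum of squares (SOS) if it equals $H^*H$ for some matrix polynomial $H$ in $z,\bar z$. The SOS relaxation of (1.1) is the semidefinite program (SDP)

$$r^*_{\rm sos}=\sup\ \gamma\qquad s.t.\quad f-\gamma g\ \text{ is SOS}. \tag{1.2}$$

We want to know how large $r^*/r^*_{\rm sos}$ can be.

When $s=1$, problem (1.1) contains the nearest greatest common divisor (GCD) problem of Karmarkar and Lakshman [12]. Nie, Demmel and Gu [15] proposed to solve it by (1.2), building on [11,13]. The relaxation was exact in all their GCD examples. For other rational functions, they showed that it may return $0$ when the minimum is positive. When $m=1$, problem (1.1) contains the distance to uncontrollability [6], for which an SOS relaxation was proposed in [4]. Both distances can also be computed without convex relaxation [8,12]. Our subject is the strength of the SOS certificate.

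The guarantees that we know are of a different kind. Cifuentes [2] proved that a related SDP is exact when the input is close enough to a regular instance of distance zero. Convergence rates for SOS hierarchies, including the optimal ones in [19], bound an additive error as the order grows, with constants depending on the input. Neither controls the relative error of (1.2) for arbitrary data. In the other direction, Woronowicz [20] showed that a positive map from $2\times2$ matrices to $n\times n$ matrices is decomposable if $n\le3$, and need not be if $n=4$. In our terms, (1.2) can be inexact for pencils with four columns. Large gaps for the dual separability problem are known when both matrix sizes grow [1].

We prove that every instance of (1.1) satisfies

$$r^*\le c_1\,n\log(2n)\;r^*_{\rm sos},$$

and that for every $n$ some distance to uncontrollability problem has $r^*>0$ and

$$r^*\ge\frac{n}{c_2\log^8(2n)}\;r^*_{\rm sos}.$$

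Here $c_1,c_2$ are absolute constants. So the worst ratio in (1.1) is $n^{1+o(1)}$. The upper bound holds already for an SDP with blocks of size at most $2n$. The lower bound loses only a factor $O(k^4)$ at order $k$ of the big ball hierarchy. Its instances have matrix coefficients. For scalar polynomials we prove the upper bound and show that the ratio can exceed one.

We use the following notation. $X^*$ is the conjugate transpose of $X$, $|X|$ is its Frobenius norm, and $|X|_{\rm op}$ is its operator norm. $W\succeq0$ says that $W$ is positive semidefinite. $\partial$ and $\bar\partial$ are the Wirtinger derivatives. Integrals are with respect to area, and over $\mathbb C$ if no domain is shown. We write $x\lesssim y$ if $x\le cy$ for an absolute constant $c$.

Section 2 proves the upper bound, and Sect. 2.1 the lower bound. Section 3 applies them to nearest common divisors. Section 4 treats higher order relaxations with constraints. Section 5 lists what remains open.

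## 2 SOS relaxation

Let $\mathcal P$ be the space of row vectors of length $s$ whose entries are polynomials in $z$ of degree less than $m$. Its dimension is $n$. Let $\mathcal C$ be the cone of all $H_1^*H_1+H_2^*H_2$, where the rows of $H_1$ lie in $\mathcal P+z\mathcal P$ and those of $H_2$ lie in $\mathcal P+\bar z\mathcal P$. Define

$$r^*_{\rm lin}=\sup\ \gamma\qquad s.t.\quad f-\gamma g\in\mathcal C. \tag{2.1}$$

This SDP has two Gram matrices, of sizes $n+s$ and $2n$. Clearly $r^*_{\rm lin}\le r^*_{\rm sos}\le r^*$. The cone $\mathcal C$ is closed, because no nonzero pair of positive semidefinite Gram matrices represents zero.

**Theorem 2.1** *There is an absolute constant $c_1$ such that, if $g(z)\preceq f(z)$ for all $z\in\mathbb C$, then*

$$c_1n\log(2n)\,f-g\in\mathcal C.$$

*Consequently $r^*\le c_1n\log(2n)\,r^*_{\rm lin}$ for every instance of (1.1).*

The second claim follows from the first, applied to $r^*g$. We make two reductions and prove two lemmas.

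First, append the blocks $\lambda I$ and $\lambda z^mI$ to $P$, and let $\lambda\to0$ at the end. Since $\mathcal C$ is closed, we may thus assume that every $P(\zeta)$, and also the coefficient of $z^m$ in $P$, has rank $s$. Define

$$\Pi(\zeta)=Pf^{-1}P^*,\qquad a(\zeta)=Qf^{-1}P^*,\qquad \rho(\zeta)=|\bar\partial\Pi(\zeta)|,$$

with $P,Q,f$ evaluated at $\zeta$. Here $\Pi$ is the orthogonal projection onto the range of $P(\zeta)$. Dividing $P$ and $Q$ by $\zeta^m$ changes neither $\Pi$ nor $a$. Hence both are smooth on the Riemann sphere, and their derivatives of order $j\ge1$ are $O(|\zeta|^{-j-1})$ at infinity. Since $P,Q$ are holomorphic and $g\preceq f$,

$$a(\zeta)P(\zeta)=Q(\zeta),\qquad |a|_{\rm op}\le1,\qquad \bar\partial a=a\,\bar\partial\Pi,\qquad \bar\partial^2a=a\,\bar\partial^2\Pi. \tag{2.2}$$

Second, by duality it suffices to prove $L(g)\lesssim n\log(2n)L(f)$ for each real linear functional $L$ on Hermitian matrix polynomials that is nonnegative on $\mathcal C$. Extend $L$ complex linearly and put

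$$\langle X,Y\rangle=L(Y^*X),\qquad \|X\|^2=\langle X,X\rangle .$$

This form is positive semidefinite on matrices with rows in $\mathcal P+z\mathcal P$, and also on those with rows in $\mathcal P+\bar z\mathcal P$. Adding to $L$ a small multiple of $F\mapsto\int_{|z|\le1}\operatorname{tr}F$, we may assume that it is positive definite on both. If $X$ has rows in $\mathcal P$ and $W$ is a constant matrix, then

$$\|(\bar z-\bar\zeta)X\|=\|(z-\zeta)X\|,\qquad \|WP\|\le|W|_{\rm op}\|P\|. \tag{2.3}$$

We need one result from harmonic analysis. Write $\{u,v\}=\partial u\,\bar\partial v-\bar\partial u\,\partial v$. If $\nabla u,\nabla v\in L^2(\mathbb C)$, then $\{u,v\}$ lies in the Hardy space $\mathcal H^1$, with norm $\lesssim\|\nabla u\|_{L^2}\|\nabla v\|_{L^2}$ [3]. The conjugate Beurling transform $\mathcal B$, which sends $\partial u$ to $\bar\partial u$, is bounded from $\mathcal H^1$ to $L^1$ [7]. Hence

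$$\int|\mathcal B\{u,v\}|\lesssim\|\nabla u\|_{L^2}\|\nabla v\|_{L^2}. \tag{2.4}$$

The use of (2.4) in the next lemma is familiar from the theory of harmonic maps [9].

**Lemma 2.2** *The following hold:*

(i) $\int\rho^2=\pi n$.

(ii) $\int|\bar\partial^2\Pi|\lesssim n$.

(iii) $\int\rho(\zeta)/|\zeta-c|\lesssim n$ *for every $c\in\mathbb C$.*

*Proof* (i) Differentiation gives $\partial\Pi=(I-\Pi)P'f^{-1}P^*$ and

$$\rho^2=\operatorname{tr}\big(f^{-1}P'^*(I-\Pi)P'\big)=\partial\bar\partial\log\det f.$$

The function $\log\det f-n\log|\zeta|^2$ is smooth at infinity, so Green's formula gives (i).

(ii) The formula for $\partial\Pi$ shows that $\Pi\,\partial\Pi=0$ and $\Pi\,\bar\partial\Pi=\bar\partial\Pi$. Apply $\bar\partial$ to the first identity and $\partial$ to the second, and subtract. We get

$$\partial\bar\partial\Pi=\partial\Pi\,\bar\partial\Pi-\bar\partial\Pi\,\partial\Pi. \tag{2.5}$$

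Thus $u^*(\bar\partial^2\Pi)v=\sum_j\mathcal B\{(u^*\Pi)_j,(\Pi v)_j\}$ for constant vectors $u,v$. By (2.4) and the Cauchy–Schwarz inequality,

$$\int|u^*(\bar\partial^2\Pi)v|\lesssim\|\nabla(\Pi u)\|_{L^2}\|\nabla(\Pi v)\|_{L^2}.$$

Take $u,v$ to be independent standard complex Gaussian vectors. By (i), the right side has expectation $\lesssim n$. For any matrix $W$ we have $\mathbb E|Wv|^2=|W|^2$ and $\mathbb E|Wv|^4\le2|W|^4$. Hölder's inequality then gives $\mathbb E|u^*Wv|=\frac{\sqrt\pi}2\mathbb E|Wv|\gtrsim|W|$. This proves (ii).

(iii) Integrating by parts along the rays from $c$ bounds the integral by $\int|\nabla\rho|$. By (2.5), $|\nabla\rho|\le2\rho^2+|\bar\partial^2\Pi|$ almost everywhere. Now use (i) and (ii). □

Next define

$$d(\zeta)=\min\{\|(z-\zeta)x\|:\ x\in\mathcal P,\ \|x\|=1\}.$$

This function is positive and $1$-Lipschitz, and $d(\zeta)=|\zeta|+O(1)$ at infinity.

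**Lemma 2.3** $\int\rho/d\lesssim n^3$.

*Proof* For $x,y\in\mathcal P$ we have

$$(\zeta-\eta)\langle x,y\rangle=\langle x,(\bar z-\bar\eta)y\rangle-\langle(z-\zeta)x,y\rangle .$$

If $x,y$ are unit vectors attaining $d(\zeta),d(\eta)$, it follows from (2.3) that

$$|\zeta-\eta|\,|\langle x,y\rangle|\le d(\zeta)+d(\eta).$$

Choose points $\zeta_1,\zeta_2,\dots$ in turn, with $\zeta_j$ minimizing $d$ on the closed set

$$\{\zeta:\ |\zeta-\zeta_i|\ge4n\,d(\zeta)\ \text{ for all }i<j\},$$

and stop when this set is empty. The values $d(\zeta_j)$ are nondecreasing, so the corresponding unit vectors have pairwise inner products of modulus at most $1/(2n)$. Any $n+1$ of them would be linearly independent. Hence at most $n$ points are chosen. When we stop, $1/d(\zeta)\le4n\sum_j|\zeta-\zeta_j|^{-1}$ for every $\zeta$. Now apply Lemma 2.2 (iii). □

*Proof of Theorem 2.1* Scale $L$ so that $\|P\|=1$. We must show that $\|Q\|^2\lesssim n\log(2n)$. By (2.2),

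$$Y_\zeta(z)=\frac{a(\zeta)P(z)-Q(z)}{z-\zeta}$$

is a matrix polynomial in $z$ with rows in $\mathcal P$. From now on derivatives are taken in $\zeta$. Put

$$\kappa_\zeta=\bar\partial Y_\zeta,\qquad \beta_\zeta=(z-\zeta)\kappa_\zeta=\bar\partial a(\zeta)\,P,\qquad \tilde\beta_\zeta=(\bar z-\bar\zeta)\kappa_\zeta .$$

By (2.2), (2.3) and the definition of $d$,

$$\|\beta_\zeta\|=\|\tilde\beta_\zeta\|\le\rho(\zeta),\qquad \|\kappa_\zeta\|\le\rho(\zeta)/d(\zeta). \tag{2.6}$$

At infinity, $\kappa_\zeta=O(|\zeta|^{-3})$ and $\zeta Y_\zeta\to Q-a(\infty)P$. Stokes' theorem gives $\int\kappa_\zeta=\pi(Q-a(\infty)P)$. Since $\|a(\infty)P\|\le1$, it remains to bound

$$\pi^2\|Q-a(\infty)P\|^2=\iint\langle\kappa_\zeta,\kappa_\eta\rangle. \tag{2.7}$$

For $u=z-\zeta$, $w=z-\eta$ and $\delta=\zeta-\eta=w-u\neq0$, we have the identity

$$1=\frac{u\bar w-\bar uw}{|\delta|^2}+\frac{\bar w}{\bar\delta}-\frac u\delta .$$

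Multiply it by $\kappa_\eta^*\kappa_\zeta$ and apply $L$. This gives $\langle\kappa_\zeta,\kappa_\eta\rangle=\Gamma_1+\Gamma_2$, where

$$\Gamma_1=\frac{\langle\beta_\zeta,\beta_\eta\rangle-\langle\tilde\beta_\zeta,\tilde\beta_\eta\rangle}{|\zeta-\eta|^2},\qquad
\Gamma_2=\Big\langle\kappa_\zeta,\frac{\beta_\eta}{\zeta-\eta}\Big\rangle+\Big\langle\frac{\beta_\zeta}{\eta-\zeta},\kappa_\eta\Big\rangle .$$

*The term $\Gamma_2$.* It is absolutely integrable, by (2.6) and the two lemmas. Put $b=a-a(\infty)$. By the Cauchy–Pompeiu formula, the integral of $\beta_\eta/(\zeta-\eta)$ over $\eta$ is $\pi b(\zeta)P$. Hence

$$\iint\Gamma_2=2\pi\operatorname{Re}\langle X,P\rangle,\qquad X=\int b^*\kappa_\zeta=\int(\bar z-\bar\zeta)\,\bar\partial(b^*\kappa_\zeta).$$

The last equality is an integration by parts. This way of trading a derivative for a factor $\bar z-\bar\zeta$ comes from Putinar's work on hyponormal operators [16]. Now $(z-\zeta)\bar\partial(b^*\kappa_\zeta)=\bar\partial(b^*\bar\partial a)P$, so (2.3) gives

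$$\|X\|\le\int\big(|\partial a|\,|\bar\partial a|+2|\bar\partial^2a|\big).$$

As $a$ is smooth on the sphere, $\int|\partial a|^2=\int|\bar\partial a|^2$. By (2.2) and Lemma 2.2 we get $\|X\|\lesssim n$. Therefore $|\iint\Gamma_2|\lesssim n$.

*The term $\Gamma_1$.* Put $\mu=\min(d(\zeta),d(\eta))$. Applying (2.6) to the definition of $\Gamma_1$, and to $\Gamma_1=\langle\kappa_\zeta,\kappa_\eta\rangle-\Gamma_2$, we get

$$|\Gamma_1|\le\rho(\zeta)\rho(\eta)\min\Big\{\frac2{|\delta|^2},\ \frac1{\mu^2}+\frac2{\mu|\delta|}\Big\}.$$

We split $\mathbb C^2$ into three regions, each symmetric in $\zeta,\eta$. In the first two, symmetry and the arithmetic–geometric mean inequality allow us to replace $\rho(\zeta)\rho(\eta)$ by $\rho(\zeta)^2$.

If $|\delta|\le\mu/2$, then $|\delta|\le d(\zeta)/2\le\mu$, and the minimum is at most $6/(d(\zeta)|\delta|)$. This region contributes at most $6\pi\int\rho^2$.

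If $\mu/2<|\delta|\le n^3\mu$, then $d(\zeta)/3<|\delta|\le n^3d(\zeta)$. This region contributes at most $4\pi\log(3n^3)\int\rho^2$.

If $|\delta|>n^3\mu$, we may assume $\mu=d(\zeta)$ at the cost of a factor $2$. The Cauchy–Schwarz inequality in $\eta$ and Lemma 2.3 bound the contribution by

$$\frac{4\sqrt\pi}{n^3}\,\|\rho\|_{L^2}\int\frac\rho d\ \lesssim\ \sqrt n .$$

Thus $\iint|\Gamma_1|\lesssim n\log(2n)$. With (2.7), this completes the proof. □

*Example 2.4* The theorem does not extend to two complex variables. The function

$$\frac{|z_1^2z_2|^2+|z_1z_2^2|^2+1}{|z_1z_2|^2}$$

has minimum $3$. Restricting to real $z_1,z_2$ gives Motzkin's example, so its SOS bound is $0$ (see [15, Example 2.5]).

### 2.1 Can the factor $n$ be avoided?

In this subsection $A,B$ are $n\times n$ matrices and

$$f(z)=(zI-A)^*(zI-A)+B^*B,\qquad g=I. \tag{2.8}$$

Then $\sqrt{r^*}$ is the distance of the pair $(A^*,B^*)$ to uncontrollability [6]. Degrees below are total degrees in $z,\bar z$.

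**Theorem 2.5** *There is an absolute constant $c_2$ with the following property. For all $n,k\ge1$ there are an instance (2.8) with $r^*>0$, and a linear functional $L$ on $n\times n$ matrix polynomials of degree at most $2k$, such that $L(H^*H)\ge0$ whenever $\deg H\le k$, $L(I)>0$, and*

$$\frac{L(f)}{L(I)}\le\frac{c_2k^4\log^8(2n)}{n}\;r^*. \tag{2.9}$$

An SOS representation of $f-\gamma I$ involves only factors of degree at most one. So $r^*_{\rm sos}\le L(f)/L(I)$, and the case $k=1$ is the lower bound stated in the introduction.

The idea is to substitute $-\bar\partial$ and $\partial$ for $z$ and $\bar z$. A nonnegative polynomial then gives an integral inequality for functions, by the Fourier transform. An SOS gives it by integration by parts, and that proof also applies to suitable multivalued functions. This distinction goes back to Nelson [14]; see [18] for its relation to sums of squares. We make it quantitative with a holomorphic function whose zeros have fractional order.

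Fix an integer $\ell\ge2$ and set

$$\varepsilon=2^{-\ell},\quad J=\ell^2,\quad R=2^J,\quad \alpha=k+1-\tfrac1\ell,\quad M=2^{(k+1)J},\quad w(\tau)=\tau^J-1 .$$

Let $\Omega=\{|\tau|<3\}$. For $t\in\{\varepsilon,\frac14,R\}$, the set $U_t=\{\tau:t\le|w(\tau)|\le2t\}$ lies in $\Omega$, because $2R+1<3^J$. Define

$$N_t(v)=\int_{U_t}|v|^2\,|w|^{-2\alpha-2}|w'|^2,\qquad N_\Omega(v)=\int_\Omega|v|^2 .$$

The weight in $N_t$ is at most $\varepsilon^{-2k-4}J^29^J\le M^4$.

**Lemma 2.6** *There is an absolute constant $c_3>0$ such that, for all $z\in\mathbb C$ and all smooth functions $v$ on $\mathbb C$,*

$$N_{1/4}(v)\le2304\,\varepsilon^2\big(N_\varepsilon(v)+N_R(v)\big)+c_3M^4N_\Omega(\bar\partial v-zv).$$

*Proof* First let $E$ be holomorphic in $\Omega$. Write $E=\sum_{i=0}^{J-1}\tau^ie_i(w)$, where each $e_i$ is holomorphic near $\{|w|\le2R\}$. Summing over the $J$ preimages of $w$ gives

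$$N_t(E)=J\sum_i\int_{t\le|w|\le2t}|1+w|^{2i/J}\,|e_i(w)|^2\,|w|^{-2\alpha-2}.$$

The factor $|1+w|^{2i/J}$ lies in $[\frac14,\frac94]$ for $|w|\le\frac12$, and it is at least $1$ for $|w|\ge2$. Let $\tilde N_t$ be the same expression without this factor. Expanding the $e_i$ in power series, we find

$$\tilde N_t=\sum_{j\ge0}b_j\,t^{2(j-\alpha)}$$

with $b_j\ge0$ independent of $t$. Every integer $j$ satisfies $j-\alpha\le-1+1/\ell$ or $j-\alpha\ge1/\ell$. Therefore

$$\tilde N_{1/4}\le(4\varepsilon)^{2-2/\ell}\tilde N_\varepsilon+(4R)^{-2/\ell}\tilde N_R\le64\varepsilon^2\tilde N_\varepsilon+\varepsilon^2\tilde N_R,$$

and so

$$N_{1/4}(E)\le576\,\varepsilon^2\big(N_\varepsilon(E)+N_R(E)\big). \tag{2.10}$$

For general $v$, let $u$ be the Cauchy transform of $1_\Omega\bar\partial v$. Then $E=v-u$ is holomorphic in $\Omega$, and $N_\Omega(u)\lesssim N_\Omega(\bar\partial v)$ by Young's inequality. Combine (2.10) with $N_t(u)\le M^4N_\Omega(u)$ and $N_t(x\pm y)\le2N_t(x)+2N_t(y)$. This proves the lemma for $z=0$.

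For other $z$, apply this case to $e^{\bar z\tau-z\bar\tau}v$. The exponential has modulus one. □

*Proof of Theorem 2.5* We construct the instance, then the functional, and finally choose $\ell$.

*The instance.* Put

$$\delta=\frac{\varepsilon}{16J(k+1)},\qquad D=1000\,J^2(k+1)^2\,2^\ell .$$

Let $V$ be the space of polynomials of degree at most $D$ in each of $\tau,\bar\tau$, with the Hilbert norm

$$|v|_V^2=N_{1/4}(v)+M^{-7}N_\Omega(v).$$

Its dimension is $n_\ell=(D+1)^2\lesssim k^4\ell^84^\ell$. We identify operators on $V$ with their matrices in an orthonormal basis. Let $A=\partial/\partial\bar\tau$, and choose an operator $B_0$ with

$$|B_0v|_V^2=2304\,\varepsilon^2\big(N_\varepsilon(v)+N_R(v)\big)+M^{-7}N_\Omega(v).$$

With $\Lambda=c_3M^{11}$, Lemma 2.6 gives $|v|_V^2\le\Lambda|(zI-A)v|_V^2+|B_0v|_V^2$ for all $z$. So for $B=\Lambda^{-1/2}B_0$ we have

$$r^*\ge1/\Lambda. \tag{2.11}$$

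*The functional.* Let $T_D$ be the Chebyshev polynomial, and put

$$\phi(u)=T_D\Big(1+\frac{\delta^2-|u|^2}{32}\Big),\qquad \Phi=\int_{|u|\le\delta}\phi^2 .$$

All translates of $\phi$ lie in $V$, and $|\phi(u)|\le1$ for $\delta\le|u|\le8$. Since $T_D(1+y)\ge\frac12(1+\sqrt{2y})^D$ for $y\ge0$, we have $\phi(u)\ge\frac12e^{D\delta/6}$ for $|u|\le\delta/2$. Also $1/\delta\le M^3$ and $D\delta\ge87\log M$. Hence

$$\Phi\ge\frac{\pi\delta^2}{16}e^{D\delta/3}\ge M^{22}. \tag{2.12}$$

Fix a smooth cutoff $0\le\theta\le1$ that equals $1$ on $|\xi|\le4$ and vanishes on $|\xi|\ge5$. Away from the zeros of $w$, define the multivalued function

$$x(\xi)=\theta(\xi)\,w(\xi)^\alpha\,\phi(\,\cdot-\xi)\in V .$$

Its local branches differ by constant factors of modulus one. So the inner product of two derivatives of the same branch is single valued. If their orders add up to at most $2k$, it is $O(|w|^{2\alpha-2k})$ near the zeros of $w$, and hence bounded. We can therefore define

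$$L\Big(\sum_{i+j\le2k}F_{ij}z^i\bar z^j\Big)=\sum_{i+j\le2k}\int x^*F_{ij}(-\bar\partial)^i\partial^jx ,$$

with derivatives and integration in $\xi$. Remove small discs around the zeros of $w$ and integrate by parts. The boundary terms tend to zero with the radius. As $\partial$ is the formal adjoint of $-\bar\partial$, we obtain

$$L(H^*H)=\int|H(-\bar\partial,\partial)x|^2\ge0\qquad\text{if }\deg H\le k. \tag{2.13}$$

*Estimates.* For $\tau\in\Omega$, let

$$S(\tau)=\int\theta(\xi)^2|w(\xi)|^{2\alpha}\phi(\tau-\xi)^2,$$

the integral being over $\xi$. On the support of $\theta$ we have $|w|^{2\alpha}\le M^6$. So the region $|\xi-\tau|>\delta$ contributes at most $25\pi M^6$, and $S\le2M^6\Phi$ on $\Omega$.

Now let $\tau$ lie in one of the three sets $U_t$. Then $|\tau|\ge\frac12$ and $|\tau|^J\le2|w(\tau)|/\varepsilon$. For $|\xi-\tau|\le\delta$ it follows that

$$|w(\xi)-w(\tau)|\le4J\delta|\tau|^J\le\frac{|w(\tau)|}{2(k+1)},$$

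and hence $\frac14\le|w(\xi)/w(\tau)|^{2\alpha}\le3$. Since also $|w(\tau)|^{2\alpha}\ge1/M$, (2.12) gives

$$\tfrac14\Phi\,|w(\tau)|^{2\alpha}\le S(\tau)\le4\Phi\,|w(\tau)|^{2\alpha}.$$

We have $\int_{U_t}|w'/w|^2=2\pi J\log2$ and $1/M\le\varepsilon^2$. By Fubini's theorem,

$$L(I)=\int|x|_V^2\ge J\Phi,\qquad L(B_0^*B_0)=\int|B_0x|_V^2\lesssim\varepsilon^2J\Phi. \tag{2.14}$$

Since $w^\alpha$ is locally holomorphic,

$$(-\bar\partial-A)x=-(\bar\partial\theta)\,w^\alpha\,\phi(\,\cdot-\xi).$$

This vanishes unless $4\le|\xi|\le5$, and there $|\phi(\tau-\xi)|\le1$ for all $\tau\in\Omega$. By (2.13) and (2.12),

$$\Lambda\,L\big((zI-A)^*(zI-A)\big)\lesssim M^{11}M^6M^4\le\varepsilon^2\Phi .$$

Together with (2.14) and (2.11), this yields

$$L(f)/L(I)\lesssim\varepsilon^2/\Lambda\le4^{-\ell}r^* .$$

*Choice of $\ell$.* If $n\ge n_2$, take the largest $\ell$ with $n_\ell\le n$. Then $\ell\le\log_2n$ and $n<n_{\ell+1}\lesssim k^4\ell^84^\ell$. Enlarge the instance to size $n$ by taking $A\oplus0$, $B\oplus\Lambda^{-1/2}I$ and $x\oplus0$. All the estimates persist, and (2.9) follows.

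If $n<n_2$, then $n\lesssim k^4$. For $c_2$ large enough we can take $A=0$, $B=I$ and $L(F)=\operatorname{tr}F(0)$. □

*Remark 2.7* A Hermitian polynomial $F_{00}+zF_{10}+\bar zF_{01}+|z|^2F_{11}$ encodes a linear map from $2\times2$ matrices to $n\times n$ matrices. Nonnegative polynomials correspond to positive maps, those of the form $P^*P$ to completely positive maps, and those in $\mathcal C$ to decomposable maps. Let $K_n$ be the least constant such that $K_n\Psi_1-\Psi_2$ is decomposable whenever $\Psi_1,\Psi_2$ are completely positive and $\Psi_1-\Psi_2$ is positive. Woronowicz's theorem [20] gives $K_n=1$ for $n\le3$. Theorems 2.1 and 2.5 give $K_n=n^{1+o(1)}$.

## 3 Nearest greatest common divisor

Let $P_1,\dots,P_t$ be monic $s\times s$ matrix polynomials of degree $m$. They have a nontrivial common right divisor exactly when $P_1(z)v=\dots=P_t(z)v=0$ for some $z$ and some $v\ne0$. Let $\Delta$ be the least Frobenius norm of a complex perturbation of the lower coefficients that produces such a divisor. For fixed $z$ and $v$ this is a linear least norm problem. Solving it as in [12] gives

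$$\Delta^2=\min_{z,\ v\ne0}\ \frac{\sum_{i=1}^t|P_i(z)v|^2}{|v|^2\sum_{j=0}^{m-1}|z|^{2j}}. \tag{3.1}$$

This has the form (1.1). For $s=1$ and $t=2$, its relaxation (1.2) is the one proposed in [15].

**Theorem 3.1** *Let $n=ms$. The following hold for problem (3.1):*

(i) *For every input,* $\sqrt{r^*_{\rm sos}}\le\Delta\le\sqrt{c_1n\log(2n)}\,\sqrt{r^*_{\rm sos}}$. *The same is true with $r^*_{\rm lin}$ in place of $r^*_{\rm sos}$.*

(ii) *For $m=1$, $t=2$ and every $s=n$, some input has $\Delta>0$ and*
$$\Delta\ge\frac{\sqrt n}{\sqrt{c_2}\,\log^4(2n)}\sqrt{r^*_{\rm sos}}.$$

(iii) *If $s=1$ and $m\le3$, then $\Delta^2=r^*_{\rm lin}=r^*_{\rm sos}$.*

*Proof* (i) This is Theorem 2.1.

(ii) Take $A,B$ from Theorem 2.5 with $k=1$, and let $P_{1,2}=zI-A\pm B$. Then $P_1^*P_1+P_2^*P_2$ is twice the polynomial $f$ in (2.8).

(iii) This restates a known fact about symmetric states of at most three qubits [5]. Let $L$ be nonnegative on $\mathcal C$. Pull its form back to $\operatorname{span}(1,z)\otimes\mathcal P$ by multiplication. The resulting form and its partial transpose are positive semidefinite. In dimension $2\times m$ with $m\le3$, such a form is a sum of squared moduli of product functionals [10,20].

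Each of these functionals vanishes on $z\otimes x-1\otimes zx$ for $\deg x\le m-2$. So it is a multiple of a point evaluation or of the leading coefficient. Therefore $L(f-r^*g)\ge0$, and $f-r^*g\in\mathcal C$ by duality. □

The three GCD examples in [15] all have $m\le3$, so (iii) explains their exactness. Exactness does not persist in higher degree.

*Example 3.2* Consider the quintics

$$p(z)=z^5+2\lambda^3z^2-\lambda^5,\qquad q(z)=z^5-2\lambda^3z^2-\lambda^5 .$$

We claim that $r^*_{\rm sos}<r^*$ for all sufficiently small $\lambda>0$. Replace $z$ by $\lambda z$ and divide the numerator by $2\lambda^{10}$. The numerator and denominator become

$$f_0=|z^5-1|^2+4|z|^4,\qquad g_\lambda=\sum_{j=0}^4\lambda^{2j}|z|^{2j}.$$

The ratio is $1-\lambda^2|z|^2+O(|z|^4)$ near $0$, and it tends to infinity with $z$. So its minimum $\gamma\in(0,1)$ is attained at some $z_0\ne0$. For $\lambda^2\le\frac16$ we have

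$$f_0\ge1+2|z|^4+\tfrac12|z|^{10},\qquad g_\lambda\le1+\lambda^2|z|^2+\tfrac12|z|^4+\tfrac12|z|^{10},$$

and hence $|z_0|<\lambda$.

Suppose the relaxation is exact. The SOS cone in a fixed degree is closed, so $f_0-\gamma g_\lambda=\sum_h|h|^2$, with $h=\sum_{i+j\le5}h_{ij}z^i\bar z^j$. Integrating over the unit disc shows that $\sum_h\sum_{i,j}|h_{ij}|^2\lesssim1$. By symmetry, each $h$ vanishes at $\omega z_0$ for every fifth root of unity $\omega$. Thus

$$\sum_{i-j\equiv l\ (\mathrm{mod}\ 5)}h_{ij}z_0^i\bar z_0^j=0,\qquad l=0,\dots,4 .$$

Each of $1,z,z^2,\bar z^2,\bar z$ is the only monomial of least degree in its class. Their coefficients in $h$ are therefore $\lesssim\lambda\max_{i,j}|h_{ij}|$ in modulus. The coefficient of $z^5$ in $\sum_h|h|^2$ is

$$\sum_h\sum_{i=0}^5h_{i0}\overline{h_{0,5-i}},$$

and every term contains one of these five coefficients. So it is $O(\lambda)$. But it must equal $-1$, which is a contradiction for small $\lambda$.

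*Remark 3.3* The smallest singular value of the Sylvester matrix has no guarantee like Theorem 3.1 (i). For $p=z^2$ and $q=(z-\lambda)^2$, formula (3.1) shows that $\Delta$ has order $\lambda^2$ as $\lambda\to0$. The identity $(3\lambda-2z)p+(2z+\lambda)q=\lambda^3$ shows that the singular value is $O(\lambda^3)$.

## 4 Constrained minimization

When (1.2) is not exact, the remedy in [15] is to add a ball constraint and raise the order of the relaxation. We show that the order must then grow polynomially with $n$ in order to reach a bounded ratio on pencils.

Let $h_1,\dots,h_l$ be real valued polynomials in $z,\bar z$. Consider (1.1) with the constraints $h_1\ge0,\dots,h_l\ge0$, and the relaxation

$$r^*_k=\sup\ \gamma\qquad s.t.\quad f-\gamma g=\sigma_0+\sum_{i=1}^lh_i\sigma_i,\quad \sigma_i\text{ is SOS},\quad\deg\sigma_i\le2k. \tag{4.1}$$

This is at least as strong as the usual relaxation of order $k$, which also requires $\deg(h_i\sigma_i)\le2k$.

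**Theorem 4.1** *Assume that $h_1,\dots,h_l$ are all positive at some point. For all $n,k\ge1$ there is an instance (2.8) whose constrained and unconstrained minima have the same value $r^*>0$, and for which*

$$r^*_k\le\frac{2c_2k^4\log^8(2n)}{n}\;r^* .$$

*Proof* After translating $z$, we may assume that all $h_i(0)>0$. Take $A,B,L$ from Theorem 2.5. Add to $L$ a small multiple of $F\mapsto\int_{|z|\le1}\operatorname{tr}F$. Then $L(H^*H)>0$ for every nonzero row $H$ of degree at most $k$, and (2.9) holds with $2c_2$. Extend $L$ by zero on monomials of degree above $2k$.

For $\lambda>0$, the instance $(\lambda A,\lambda B)$ has numerator $f_\lambda(z)=\lambda^2f(z/\lambda)$. Its unconstrained minimum is $\lambda^2$ times the original one. For small $\lambda$ this minimum is attained near $0$, hence at a feasible point.

As $\lambda\to0$, the Hermitian form $H\mapsto L(h_i(\lambda z)H^*H)$ on rows of degree at most $k$ tends to $h_i(0)L(H^*H)$. So all these forms are positive definite for small $\lambda$. In any identity (4.1) for $f_\lambda$, replace $z$ by $\lambda z$ and apply $L$. We get $\lambda^2L(f)-\gamma L(I)\ge0$, and the claim follows from (2.9). □

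*Remark 4.2* In particular, a bounded ratio on all instances (2.8) requires $k\ge n^{1/4-o(1)}$. No order $k=n^{o(1)}$ improves the exponent of $n$ in Theorem 2.1. This happens although $f$ is a matrix polynomial of degree two in only two real variables.

## 5 Conclusions and future work

For ratios of squared norms of matrix polynomials in one complex variable, the SOS relaxation has a relative guarantee that does not depend on the coefficients. The worst ratio is $n^{1+o(1)}$ for the minimum, and so $n^{1/2+o(1)}$ for the associated distance. An SDP with blocks of linear size achieves this ratio, and fixed orders of the big ball hierarchy do not improve its exponent.

We have not determined the worst ratio for scalar polynomials. It equals one for $m\le3$, exceeds one for $m=5$, and is $O(m\log m)$ in general. For $s=1$, relaxation (1.2) allows squares of degree up to $m$ in $\bar z$, whereas our proof uses only degree one. It is possible that these extra squares keep the scalar ratio bounded. The correct logarithmic factors, and the best dependence on $k$ in Theorem 4.1, are also open.
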